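\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\calD}{\mathcal D}
\newcommand{\calR}{\mathcal R}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\FullCost}{FullCost}
\DeclareMathOperator{\dist}{dist}

\title{Short Proofs of Finite Expression Approximation Bounds\\
for Four Classes of High-Dimensional PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Yang proved that the data of a semilinear heat equation can be replaced by finite expressions so that the multilevel Picard estimator reaches root-mean-square accuracy $\e$, at a point of uniformly bounded norm, with cost $O(d^{4+q(2+\delta/2)}\e^{-(4+\delta)})$ for every $\delta>0$. The data are continuous and grow polynomially, with order at most the even integer $q\geq2$, and the nonlinearity is Lipschitz in the solution, all uniformly in the dimension $d$. We give a short proof, which also lowers the cost to $O(d^{1+q(1+\delta/2)}\e^{-(2+\delta)})$. The nonlinearity is approximated by translates of one Lipschitz expression in one variable. This takes $O(d)$ operations at every accuracy, so dominated convergence replaces the tail and truncation estimates. The same building blocks give their three spatial $L^p$ theorems with cost $O(d\log(2d/\e))$. These concern semilinear Kolmogorov equations with Laplacian diffusion and zero drift and diagonal Black--Scholes equations, under polynomial growth and local H\"older bounds, and the half-space Dirichlet problem with bounded data, on an interior slab. As in their work, cost counts exact real operations and excludes the construction of the expressions.

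\medskip
\noindent\textbf{Keywords.} finite expressions, semilinear heat equations, multilevel Picard methods, Lipschitz approximation, curse of dimensionality.
\end{abstract}

\section{Introduction}

A grid of fixed mesh width has exponentially many points in the dimension $d$, which puts high-dimensional partial differential equations (PDEs) beyond the reach of classical discretizations. For semilinear heat equations with Lipschitz nonlinearities, Hutzenthaler, Jentzen, Kruse, Nguyen, and von Wurstemberger \cite{HJKNW} showed that a multilevel Picard (MLP) estimator computes a point value of the solution to accuracy $\e$ from a number of random draws that is polynomial in $d$ and $\e^{-1}$. That count leaves out the work of evaluating the terminal condition and the nonlinearity.

Liu and Yang \cite{LY} accounted for this work by replacing the data with \emph{finite expressions}, that is, formulas over a fixed dictionary of operations \cite{LiangYang}. Their main theorem \cite[Theorem~3.1]{LY} gives a polynomial bound for the full cost. The difficulty is that the new nonlinearity must be cheap and must keep the Lipschitz constant in the solution variable $y$. They discretize $y$, apply at each grid value the approximation theorem of Shen, Yang, and Zhang \cite{SYZ}, which rests on Kolmogorov's superposition theorem, and take a minimum of cones. The cost grows with the number of grid values, so the range of the perturbed solution has to be controlled quantitatively. A fourth-moment bound does this, and Gaussian concentration controls the spatial tails. Theirs is the only earlier proof we know.

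Our proof rests on the formula
\begin{equation}\label{eq:idea}
f(t,x,y)\approx\Phi\bigl(y+\alpha(t,x)\bigr).
\end{equation}
We freeze $(t,x)$ at the points of a grid and lay the resulting functions of $y$ side by side on the real line. They form a single Lipschitz function, which $\Phi$ approximates with the same Lipschitz constant and a bounded number of operations. The shift $\alpha(t,x)$ selects the right piece, except on a small set. Even there, a shift cannot change a Lipschitz constant. The cost of \eqref{eq:idea} is $O(d)$ however fine the grid, so no rate of approximation is needed. We measure the error in the data along the \emph{exact} solution, which does not change as the grid is refined, and apply dominated convergence. The superposition theorem, the fourth-moment and concentration estimates, and the balancing of radius, truncation level, and mesh width all drop out.

The building blocks have a history. Placing many functions side by side is the device of Maiorov and Pinkus \cite{MP}. Storing a table in the frequency of a sine appears in \cite{Piantadosi,Boue}. Rounding the input and looking up the value on its cell is the method of \cite{SYZ3,Yarotsky,Jiao}; recent versions of size $O(d)$ are in \cite{LSYZ,CWW}. Shifted staircases are glued by a partition of unity in \cite{Yarotsky,SYZ}. Closest to our one-variable Lemma~\ref{lem:one} is the fixed-size $W^{1,\infty}$ approximation of Li, Yang, and Zhang \cite{LYZ}. Its one-dimensional case would give that lemma after smoothing and rescaling, but its size bound is exponential in $d$. The error and cost analysis of the MLP recursion is due to \cite{HJKNW}, and the split into a perturbation error and an MLP error follows \cite{LY}. Our contribution is the use of \eqref{eq:idea} to preserve the Lipschitz constant at cost $O(d)$, the resulting limit argument, and the short route to the spatial theorems described next.

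Theorem~\ref{thm:main} contains \cite[Theorem~3.1]{LY}, with the same hypotheses, estimator, and level, and with a smaller cost. Theorems~\ref{thm:kolmogorov}, \ref{thm:bs}, and~\ref{thm:elliptic} contain the other three PDE theorems of \cite{LY}, with $Cd\log(2d/\e)$ in place of a polynomial in $d$ and $\e^{-1}$. Under the hypotheses of each, the solution is H\"older continuous on the region of interest with a constant polynomial in $d$, and it can be approximated directly. Apart from textbook facts, we quote only the well-posedness and stochastic representations of the equations.

All costs are those of \cite{LY}: real constants of any precision are free, and finding them is not counted. Our constants encode large tables, as do those in the approximation theorems used in \cite{LY}, so nothing is claimed about bit complexity; see \cite{SYZ,MaoXu}. Our constructions also differ from theirs in ways that do not enter the statements. In the heat equation our data converge almost everywhere, and we give no explicit grid size. In the spatial theorems we tabulate the solution, whereas they tabulate the data and select random samples.

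Section~\ref{sec:conventions} fixes the cost model and gives formulas for rounding and table lookup. Section~\ref{sec:heat} proves the main theorem. Section~\ref{sec:regularity} approximates H\"older functions, and Sections~\ref{sec:kolmogorov}--\ref{sec:elliptic} apply this to the other three equations.

\section{Conventions}\label{sec:conventions}

The dictionaries are $\calD_0\coloneqq\{+,-,\times,/,\max\{0,\cdot\},\sin(\cdot),2^{(\cdot)}\}$ and $\calD_\sigma\coloneqq\calD_0\cup\{\sigma\}$, where $\sigma(y)=\dist(y,2\ZZ)$ for $y\geq0$ and $\sigma(y)=y/(1+|y|)$ for $y<0$. A finite expression $\Phi$ is obtained from the input coordinates and real constants by finitely many operations of a dictionary. Intermediate values may be reused, and $\Cost(\Phi)$ is the number of operations. The full cost of a randomized computation also charges one unit for each scalar Gaussian or uniform draw. We divide only by nonzero constants, so all our expressions are globally defined and continuous. Absolute values, maxima, minima, and the projection $P_{[a,b]}(y)\coloneqq\min\{b,\max\{a,y\}\}$ take a bounded number of operations from $\calD_0$.

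We write $|x|$ for the Euclidean norm and $\norm V_2\coloneqq(\EE|V|^2)^{1/2}$. For a standard Brownian motion $W$ in $\RR^d$, Minkowski's inequality applied to the $d$ terms of $|W_s|^2$ gives
\begin{equation}\label{eq:gauss}
\norm{|W_s|^a}_2\leq C_a(sd)^{a/2}\qquad(a\geq1).
\end{equation}

Let $\tau(y)\coloneqq\dist(y,2\ZZ)=\sigma(|y|)$, and for $\lambda\in(0,1)$ put
\[
Q_\lambda(y)\coloneqq y-\frac{\tau(y+\lambda)^2-\tau(y-\lambda)^2}{4\lambda}.
\]
This expression rounds to the nearest even integer, except near the odd integers:
\begin{equation}\label{eq:round}
Q_\lambda(y)=k\qquad\text{if }k\in2\ZZ\text{ and }|y-k|\leq1-\lambda.
\end{equation}
Indeed, in that case $\tau(y\pm\lambda)^2=(y-k\pm\lambda)^2$. The exceptional set $\{\tau>1-\lambda\}$ fills the fraction $\lambda$ of each period. The second formula stores a table; compare \cite{Piantadosi,Boue}.

\begin{lemma}\label{lem:table}
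Let $J\subset\ZZ$ be finite, let $a_j\in\RR$ for $j\in J$, and let $\eta>0$. There are constants $S,b,w$ such that $A(y)\coloneqq S\sin(w2^{by})$ satisfies $|A(j)-a_j|\leq\eta$ for all $j\in J$.
\end{lemma}

\begin{proof}
Take $S>\max_j|a_j|$ and write $a_j=S\sin(2\pi s_j)$ with $s_j\in[0,1)$. Choose $b\in\NN$ with $2\pi S2^{-b}\leq\eta$, and let $w\coloneqq2\pi\sum_{j\in J}\lfloor2^bs_j\rfloor2^{-b(j+1)}$. For $j\in J$, the fractional part of $2^{bj}w/(2\pi)$ has the same first $b$ binary digits as $s_j$. Hence $|A(j)-a_j|\leq2\pi S2^{-b}$.
\end{proof}

\section{Semilinear heat equations}\label{sec:heat}

Fix $T>0$ and $L\geq0$. Call $(f,g)$ \emph{admissible} if $f\colon[0,T]\times\RR^d\times\RR\to\RR$ and $g\colon\RR^d\to\RR$ are continuous, $f$ is $L$-Lipschitz in its last variable, and $f(\cdot,\cdot,0)$ and $g$ grow at most polynomially. Write $f[v](t,x)\coloneqq f(t,x,v(t,x))$. We use the same well-posedness result as \cite{LY}; see \cite[Theorem~1.1(i)]{HJKNW} and \cite[Theorem~1.1]{BHJ}. For admissible data, the problem
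\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12\Delta_xu+f[u]=0\quad\text{on }(0,T)\times\RR^d,\qquad u(T,\cdot)=g,
\end{equation}
has exactly one viscosity solution that is continuous on $[0,T]\times\RR^d$ and grows at most polynomially, and this solution satisfies
\begin{equation}\label{eq:fk}
u(t,x)=\EE\,g(x+W_{T-t})+\int_t^T\EE\,f[u](s,x+W_{s-t})\dd s.
\end{equation}

Let $\Theta\coloneqq\bigcup_{m\geq1}\ZZ^m$. For $\theta\in\Theta$, let $W^\theta$ be standard Brownian motions in $\RR^d$ with continuous paths and let $r^\theta$ be uniform on $[0,1]$, all independent. Put $\calR^\theta_t\coloneqq t+(T-t)r^\theta$ and $W\coloneqq W^0$. The MLP estimator of \cite[Theorem~1.1]{HJKNW} with data $(f,g)$ is given, for $n,M\in\NN$, by $U^\theta_{-1,M}=U^\theta_{0,M}=0$ and
\begin{equation}\label{eq:mlp}
\begin{aligned}
U^\theta_{n,M}(t,x)={}&\frac1{M^n}\sum_{i=1}^{M^n}g\bigl(x+W^{(\theta,0,-i)}_{T-t}\bigr)\\
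&+\sum_{l=0}^{n-1}\frac{T-t}{M^{n-l}}\sum_{i=1}^{M^{n-l}}
\Bigl(f\bigl[U^{(\theta,l,i)}_{l,M}\bigr]-\mathbf 1_{l\geq1}f\bigl[U^{(\theta,-l,i)}_{l-1,M}\bigr]\Bigr)
\Bigl(\calR^{(\theta,l,i)}_t,x+W^{(\theta,l,i)}_{\calR^{(\theta,l,i)}_t-t}\Bigr).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Let $T>0$, $L,p\geq0$, and $q\coloneqq2\max\{1,\lceil p/2\rceil\}$. Let $\xi_d\in\RR^d$, $d\in\NN$, satisfy $B\coloneqq\sup_d|\xi_d|<\infty$. For each $d$, let $(f_d,g_d)$ be admissible, with
\[
|f_d(t,x,0)|+|g_d(x)|\leq L(1+|x|^p)\qquad\text{for all }t,x,
\]
and let $u_d$ be the unique solution of \eqref{eq:pde} described above, which satisfies \eqref{eq:fk}. There are continuous finite expressions $\widetilde f_{d,R}$ and $\widetilde g_{d,R}$ over $\calD_\sigma$, for $R=2,3,\ldots$, and levels $n_{d,\e}$, prescribed by \eqref{eq:level} from $d,\e,T,L,p,B$ alone, with the following properties.
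\begin{enumerate}[label=\textup{(\roman*)}]
\item The function $\widetilde f_{d,R}$ is $L$-Lipschitz in its last variable, and $|\widetilde f_{d,R}(t,x,0)|+|\widetilde g_{d,R}(x)|\leq4L(1+|x|^q)$ for all $t,x$. Both expressions cost at most $C_pd$, where $C_p$ depends only on $p$.
\item As $R\to\infty$, $\widetilde g_{d,R}\to g_d$ almost everywhere, and $\widetilde f_{d,R}(t,x,\cdot)\to f_d(t,x,\cdot)$ pointwise for almost every $(t,x)$.
\item Let $\widetilde U$ be the estimator \eqref{eq:mlp} with data $(\widetilde f_{d,R},\widetilde g_{d,R})$. Given $d\in\NN$ and $\e\in(0,1]$, every sufficiently large $R$ satisfies
\[
\bigl\Vert u_d(0,\xi_d)-\widetilde U^0_{n_{d,\e},n_{d,\e}}(0,\xi_d)\bigr\Vert_2\leq\e.
\]
\item For every $\delta>0$ there is $C$, depending only on $T,L,p,B,\delta$, such that for all $d$, $R$, and $\e\in(0,1]$, every run of the estimator in \textup{(iii)} has full cost
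\[
\FullCost_{d,\e}\leq Cd^{1+q(1+\delta/2)}\e^{-(2+\delta)}.
\]
\end{enumerate}
\end{theorem}

Any $R$ allowed in (iii) may serve as the parameter $R_d$ of \cite[Theorem~3.1]{LY}. That theorem follows, since its cost bound $Cd^{4+q(2+\delta/2)}\e^{-(4+\delta)}$ is at least the one in (iv).

\subsection{Approximation of the data}

\begin{lemma}\label{lem:one}
Let $L,\eta>0$ and $K\in\NN$, and let $\phi\colon\RR\to\RR$ be $L$-Lipschitz. There is an $L$-Lipschitz finite expression $\Phi\colon\RR\to\RR$ over $\calD_\sigma$, whose cost is at most a universal constant, such that $|\Phi-\phi|\leq\eta$ on $[-K,K]$.
\end{lemma}

\begin{proof}
Let $N\geq3$ be an integer and $\lambda\coloneqq1/N$. Lemma~\ref{lem:table} gives $A$ with $|A(j)-\phi(j/N)|\leq\lambda L/N$ for all integers $|j|\leq KN$. Put
\[
\omega(y)\coloneqq P_{[0,1]}\Bigl(\frac{\tau(y)-\lambda}{1-2\lambda}\Bigr),\qquad
H(y)\coloneqq\bigl(1-\omega(y)\bigr)A\bigl(Q_\lambda(y)\bigr)+\omega(y)A\bigl(1+Q_\lambda(y-1)\bigr).
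\]
Let $y$ lie in the closed interval between two consecutive integers of $[-KN,KN]$. Call the even one $j$ and the odd one $k$, so that $\tau(y)=|y-j|=1-|y-k|$. By \eqref{eq:round}, $Q_\lambda(y)=j$ unless $\omega(y)=1$, and $1+Q_\lambda(y-1)=k$ unless $\omega(y)=0$. On the whole interval, therefore,
\[
H=(1-\omega)A(j)+\omega A(k).
\]
Here $|A(j)-A(k)|\leq(1+2\lambda)L/N$, and $\omega$ is $(1-2\lambda)^{-1}$-Lipschitz. So on $[-K,K]$ the function $H(N\,\cdot)$ is $\frac{1+2\lambda}{1-2\lambda}L$-Lipschitz and lies within $2L/N$ of $\phi$. Thus
\[
\Phi(y)\coloneqq\frac{1-2\lambda}{1+2\lambda}\,H\bigl(NP_{[-K,K]}(y)\bigr)
\]
is $L$-Lipschitz on $\RR$ and tends to $\phi$ uniformly on $[-K,K]$ as $N\to\infty$. Only the constants in this formula depend on $\phi$, $L$, $K$, and $N$.
\end{proof}

\begin{lemma}\label{lem:data}
Let $L>0$, and let $F\colon\RR^m\times\RR\to\RR$ be continuous and $L$-Lipschitz in its last variable. There are finite expressions $F_R$ over $\calD_\sigma$, for $R=2,3,\ldots$, of cost at most $Cm$ with $C$ universal, such that $F_R(z,\cdot)$ is $L$-Lipschitz for every $z$, and $F_R(z,\cdot)\to F(z,\cdot)$ pointwise for almost every $z$.
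\end{lemma}

\begin{proof}
Let $\Gamma\coloneqq(2\ZZ)^m\cap[-R^2,R^2]^m$. Choose $a\in\RR^m$, outside finitely many hyperplanes, so that the numbers $a\cdot k$, $k\in\Gamma$, are distinct. Multiply $a$ by a constant so large that the intervals $a\cdot k+[-R,R]$ are separated by gaps longer than $2L^{-1}\max_{[-R,R]^{m+1}}|F|$. Define
\[
\phi(y+a\cdot k)\coloneqq F(k/R,y)\qquad(k\in\Gamma,\ |y|\leq R).
\]
Extend $\phi$ linearly across the gaps and by constants on the two remaining rays. Then $\phi$ is $L$-Lipschitz. Take $\Phi$ from Lemma~\ref{lem:one}, within $1/R$ of $\phi$ on all these intervals, and set
\[
F_R(z,y)\coloneqq\Phi\Bigl(y+\sum_{i=1}^ma_iQ_{1/R^2}(Rz_i)\Bigr).
\]
This costs $O(m)$ and is $L$-Lipschitz in $y$ for every $z$.

The set $\{s:\tau(Rs)>1-R^{-2}\}$ has measure $2R^{-2}$ in each interval of length $2$. By the Borel--Cantelli lemma, almost every $z$ satisfies $\tau(Rz_i)\leq1-R^{-2}$ for all $i$ and all large $R$. Fix such a $z$ and any $y$. For large $R$, \eqref{eq:round} shows that $k\coloneqq(Q_{1/R^2}(Rz_i))_{i\leq m}$ satisfies $|k_i-Rz_i|\leq1$ and belongs to $\Gamma$. Once also $R\geq|y|$, we have $|F_R(z,y)-F(k/R,y)|\leq1/R$. Since $k/R\to z$ and $F$ is continuous, $F_R(z,y)\to F(z,y)$.
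\end{proof}

\subsection{Stability and the MLP error}

Fix $\xi\in\RR^d$ and write $X_s\coloneqq\xi+W_s$.

\begin{lemma}\label{lem:stability}
Let $u$ and $\widetilde u$ be the solutions for admissible data $(f,g)$ and $(\widetilde f,\widetilde g)$. Then $\norm{(u-\widetilde u)(t,X_t)}_2\leq e^{LT}\mathcal E$ for all $t\in[0,T]$, where
\[
\mathcal E\coloneqq\norm{(g-\widetilde g)(X_T)}_2+\int_0^T\bigl\Vert(f[u]-\widetilde f[u])(s,X_s)\bigr\Vert_2\dd s.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fk} and the Markov property, $u(t,X_t)$ is the conditional expectation of $g(X_T)+\int_t^Tf[u](s,X_s)\dd s$ given $X_t$, and likewise for $\widetilde u$. Also $|f[u]-\widetilde f[\widetilde u]|\leq|f[u]-\widetilde f[u]|+L|u-\widetilde u|$. Hence $h(t)\coloneqq\norm{(u-\widetilde u)(t,X_t)}_2$ satisfies $h(t)\leq\mathcal E+L\int_t^Th(s)\dd s$. Polynomial growth makes $h$ bounded, so Gr\"onwall's inequality applies.
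\end{proof}

The next estimate is \cite[Theorem~3.5]{HJKNW}. It is quoted without proof in \cite{LY}, and a reader who accepts it may go on to Subsection~\ref{subsec:proof}. For completeness we include a condensed form of the bias--variance argument of \cite{HJKNW}.

\begin{lemma}\label{lem:mlp}
For admissible data $(f,g)$ and all $n,M\in\NN$,
\[
\bigl\Vert U^0_{n,M}(0,\xi)-u(0,\xi)\bigr\Vert_2\leq c\,\frac{e^{M/2}(1+2LT)^n}{M^{n/2}},
\]
where $c\coloneqq e^{LT}\bigl(\norm{g(X_T)}_2+(T\int_0^T\norm{f(s,X_s,0)}_2^2\dd s)^{1/2}\bigr)$.
\end{lemma}

\begin{proof}
The field $U^\theta_{l,M}$ uses only random inputs whose indices strictly extend $\theta$, and its law does not depend on $\theta$. Thus $U^0_{l,M}$ is independent of $X$. For fixed $(t,x)$, the summands in \eqref{eq:mlp} are independent, and each field in them is independent of the point at which it is evaluated. By induction, their second moments grow at most polynomially in $x$, uniformly in $t$. Put
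\[
h_l(t)\coloneqq\bigl\Vert(U^0_{l,M}-u)(t,X_t)\bigr\Vert_2,\qquad
I_l(t)\coloneqq L\Bigl(T\int_t^Th_l(s)^2\dd s\Bigr)^{1/2}.
\]
The means in \eqref{eq:mlp} telescope to the right side of \eqref{eq:fk} with $f[U^0_{n-1,M}]$ in place of $f[u]$. At $x=X_t$, the bias therefore has norm at most $I_{n-1}(t)$. A summand of level $l\geq1$, with its factor $T-t$, has norm at most $I_l(t)+I_{l-1}(t)$. The norms of a terminal summand and a summand of level $0$ add up to at most $c$. Conditionally on $X_t$, averaging $k$ independent copies divides the variance by $k$. Hence
\[
h_n\leq cM^{-n/2}+I_{n-1}+\sum_{l=1}^{n-1}\frac{I_l+I_{l-1}}{M^{(n-l)/2}}
\leq M^{-n/2}\Bigl(c+2\sum_{l=0}^{n-1}M^{(l+1)/2}I_l\Bigr).
\]
We claim that $h_l(t)\leq c(1+2LT)^lM^{-l/2}e^{M(T-t)/(2T)}$ for all $l\geq0$. For $l=0$, apply Lemma~\ref{lem:stability} with the zero data as the first pair. If the claim holds for all $l<n$, integration gives
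\[
M^{(l+1)/2}I_l(t)\leq cLT(1+2LT)^le^{M(T-t)/(2T)}.
\]
The claim for $n$ follows because $1+2LT\sum_{l<n}(1+2LT)^l=(1+2LT)^n$. Now take $t=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

\begin{proof}
\emph{Step 1. The data.}
Put $E(x)\coloneqq2L(1+|x|^q)$. Since $q$ is even, $E$ is a finite expression of cost $O(d+q)$. Since $q\geq p$, we have $|g_d|\leq E$ and $|f_d(t,x,y)|\leq E(x)+L|y|$. If $L=0$, the data vanish and we take zero expressions. Otherwise apply Lemma~\ref{lem:data} to $((t,x),y)\mapsto f_d(P_{[0,T]}(t),x,y)$ and to $(x,y)\mapsto g_d(x)$. Call the results $F_R$ and $G_R$, and set
\[
\widetilde f_{d,R}(t,x,y)\coloneqq P_{[-E(x)-L|y|,\,E(x)+L|y|]}\bigl(F_R(t,x,y)\bigr),\qquad
\widetilde g_{d,R}(x)\coloneqq P_{[-E(x),E(x)]}\bigl(G_R(x,0)\bigr).
\]
Maxima and minima of $L$-Lipschitz functions of $y$ are $L$-Lipschitz, so (i) holds. The projections are continuous and fix the values of $f_d$ and $g_d$, so (ii) holds.

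\medskip\noindent
\emph{Step 2. The error.}
Take $\xi=\xi_d$, and let $\widetilde u_{d,R}$ be the solution for the new data. The two differences in Lemma~\ref{lem:stability} are dominated by $2E(X_T)$ and $2E(X_s)+2L|u_d(s,X_s)|$. These bounds do not depend on $R$, and their $L^2$ norms are bounded in $s$. Since $X_s$ has a density for $s>0$, (ii) shows that the first difference tends to zero almost surely, and that the second does so for almost every $s$. By dominated convergence,
\begin{equation}\label{eq:limit}
\widetilde u_{d,R}(0,\xi_d)\longrightarrow u_d(0,\xi_d)\qquad(R\to\infty).
\end{equation}
By (i) and \eqref{eq:gauss}, the constant $c$ of Lemma~\ref{lem:mlp} for the new data is at most $\overline c_d\coloneqq C_*(1+B^q+(Td)^{q/2})$, with $C_*\geq1$ depending only on $T,L,p$. Let $b_n\coloneqq e^{n/2}(1+2LT)^nn^{-n/2}$, which tends to zero. As in \cite{LY}, define
\begin{equation}\label{eq:level}
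n_{d,\e}\coloneqq\min\{n\geq2:\overline c_db_n\leq\e/2\}.
\end{equation}
The MLP error is then at most $\e/2$ for every $R$, and \eqref{eq:limit} gives (iii).

\medskip\noindent
\emph{Step 3. The cost.}
Apart from recursive calls, one summand of \eqref{eq:mlp} needs at most $d+1$ draws, $O(d)$ arithmetic operations, and two evaluations of the data. By (i), this costs at most $D\coloneqq C'd$, with $C'$ depending only on $p$. So the largest cost $K_n$ of one evaluation of $\widetilde U^\theta_{n,M}$ satisfies $K_{-1}=K_0=0$ and
\[
K_n\leq DM^n+\sum_{l=0}^{n-1}M^{n-l}(D+K_l+K_{l-1}).
\]
Since $1+n+2\sum_{l=1}^{n-1}5^l\leq5^n$, induction gives $K_n\leq D(5M)^n$. Now let $M=n=n_{d,\e}$. Then $2\overline c_db_{n-1}/\e\geq1$: for $n\geq3$ by minimality, and for $n=2$ because $b_1,\overline c_d\geq1$. Therefore
\[
\FullCost_{d,\e}\leq D(5n)^n\leq D\Bigl(\frac{2\overline c_d}{\e}\Bigr)^{2+\delta}\sup_{k\geq1}\,(5k+5)^{k+1}b_k^{2+\delta}.
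\]
The supremum is finite, as its $k$th term is $\exp(-\frac\delta2k\log k+O(k))$. Since $\overline c_d\leq Cd^{q/2}$, this proves (iv).
\end{proof}

\begin{remark}
The statement in \cite{LY} has no counterpart of (ii), although the data constructed there do approximate $f_d$ and $g_d$. We include (ii) to exclude a degenerate argument. Let $v$ be the solution for the data $(E(x)+Ly,E(x))$. Gr\"onwall's inequality for $\EE[(|u_d|-v)(t,X_t)]$ gives $|u_d(0,\xi_d)|\leq v(0,\xi_d)$, so $u_d(0,\xi_d)=\lambda v(0,\xi_d)$ for some $\lambda\in[-1,1]$. The data $(\lambda E(x)+Ly,\lambda E(x))$ have the solution $\lambda v$ and thus satisfy (i), (iii), and (iv), but they contain the answer in the constant $\lambda$. The expressions of Step~1 are built from values of $f_d$ and $g_d$ and do not use $u_d$.
\end{remark}

\section{Approximation through spatial regularity}\label{sec:regularity}

From now on $p\in[1,\infty)$ is an integrability exponent and the dictionary is $\calD_0$. The next lemma sharpens the bound $O(d^2\log^2(2d/\e))$ of \cite[Theorem~2.5]{LiangYang}. Liu and Yang apply that bound to the data. We apply the lemma to the solution.

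\begin{lemma}\label{lem:holder}
Let $\rho,\e\in(0,1]$ and $\mu\geq1$, and suppose that $|h(x)-h(y)|\leq\mu|x-y|^\rho$ on $[0,1]^d$. There is a finite expression $\Psi\colon\RR^d\to\RR$ over $\calD_0$ with $\norm{h-\Psi}_{L^p([0,1]^d)}\leq\e$ and $\Cost(\Psi)\leq C\rho^{-1}d\log(2d\mu/\e)$, where $C$ is universal.
\end{lemma}

\begin{proof}
Let $r\geq1$ be the least integer for which $N\coloneqq2^r$ satisfies $\mu(\sqrt d/N)^\rho\leq\e/4$. Then $r\leq C\rho^{-1}\log(2d\mu/\e)$. With $a_i\coloneqq(N+1)^{i-1}$, the integers $a\cdot k$ for $k\in\{0,2,\ldots,N\}^d$ are distinct. Lemma~\ref{lem:table} gives $A$ with $|A(a\cdot k)-h(k/N)|\leq\e/4$ for all such $k$. Put
\[
\Psi(x)\coloneqq A\Bigl(\sum_{i=1}^da_iQ_\lambda(Nx_i)\Bigr).
\]
By \eqref{eq:round}, $|h-\Psi|\leq\e/2$ outside a subset of the cube of measure at most $d\lambda$. The functions $h$ and $A$ are bounded and do not depend on $\lambda$. So a small $\lambda$ makes the $L^p$ error at most $\e$.

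It remains to eliminate $\sigma$. For $x$ in the cube, $\tau$ is evaluated only on $[-2^{r+1},2^{r+1}]$, where it can be computed by repeated folding, as in \cite{Telgarsky}. For $j=r,\ldots,1$, the map $y\mapsto|y|-2^j$ preserves $\tau$ and sends $[-2^{j+1},2^{j+1}]$ into $[-2^j,2^j]$. On $[-2,2]$ we have $\tau(y)=1-\bigl||y|-1\bigr|$. Replacing $\tau$ by these $O(r)$ operations leaves $\Psi$ unchanged on the cube and gives an expression over $\calD_0$ of cost $O(dr)$.
\end{proof}

Since $d\log(2d/\e)\leq2d^2\e^{-1}$, the next three theorems imply Theorems~4.1, 6.1, and~7.1 of \cite{LY}, respectively.

\section{Kolmogorov equations}\label{sec:kolmogorov}

Let $T>0$, $\rho\in(0,1]$, $L,m\geq0$, and $C_0,\kappa\geq1$. Let $f\colon\RR\to\RR$ be $L$-Lipschitz. For $d\in\NN$, let $g_d\colon\RR^d\to\RR$ satisfy
\begin{equation}\label{eq:local}
|g_d(x)|\leq C_0d^\kappa(1+|x|^m),\qquad|g_d(x)-g_d(y)|\leq C_0d^\kappa R^\kappa|x-y|^\rho
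\end{equation}
for all $R\geq1$ and $x,y\in[-R,R]^d$. Let $u_d$ be the continuous viscosity solution, of at most polynomial growth, of $\partial_tu_d=\Delta_xu_d+f(u_d)$ with $u_d(0,\cdot)=g_d$.

\begin{theorem}\label{thm:kolmogorov}
In this setting there is $C$, depending only on $T,\rho,L,C_0,\kappa$, such that for all $d\in\NN$ and $\e\in(0,1]$ some finite expression $\Psi_{d,\e}\colon\RR^d\to\RR$ over $\calD_0$ satisfies $\norm{u_d(T,\cdot)-\Psi_{d,\e}}_{L^p([0,1]^d)}\leq\e$ and $\Cost(\Psi_{d,\e})\leq Cd\log(2d/\e)$.
\end{theorem}

\begin{proof}
For fixed $x$, the function $(t,z)\mapsto u_d(T-t,x+\sqrt2z)$ solves \eqref{eq:pde} with nonlinearity $f$ and terminal condition $g_d(x+\sqrt2\,\cdot)$. Compare the solutions belonging to $x,y\in[0,1]^d$ by Lemma~\ref{lem:stability}, with $\xi=0$. Using \eqref{eq:local} with $R=1+\sqrt2|W_T|$ and then \eqref{eq:gauss}, we get
\[
|u_d(T,x)-u_d(T,y)|\leq e^{LT}\bigl\Vert g_d(x+\sqrt2W_T)-g_d(y+\sqrt2W_T)\bigr\Vert_2\leq Cd^{3\kappa/2}|x-y|^\rho.
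\]
Apply Lemma~\ref{lem:holder}.
\end{proof}

\section{Black--Scholes equations}\label{sec:bs}

Keep the parameters of Section~\ref{sec:kolmogorov}. Let the payoff $g_d\colon[0,\infty)^d\to\RR$ satisfy \eqref{eq:local} for all $R\geq1$ and $x,y\in[0,R]^d$, and let $|\alpha_{d,i}|+|\beta_{d,i}|\leq L$ for $i\leq d$. As in \cite{LY}, $u_d$ is the solution of
\[
\partial_tu_d+\sum_{i=1}^d\Bigl(\alpha_{d,i}x_i\partial_{x_i}u_d+\tfrac12\beta_{d,i}^2x_i^2\partial_{x_i}^2u_d\Bigr)=0,\qquad u_d(T,\cdot)=g_d,
\]
defined by the Feynman--Kac formula. In particular,
\[
u_d(0,x)=\EE\,g_d(x_1Z_1,\ldots,x_dZ_d),\qquad
Z_i\coloneqq\exp\bigl((\alpha_{d,i}-\tfrac12\beta_{d,i}^2)T+\beta_{d,i}(W_T)_i\bigr).
\]

\begin{theorem}\label{thm:bs}
In this setting there is $C$, depending only on $T,\rho,L,C_0,\kappa$, such that for all $d\in\NN$ and $\e\in(0,1]$ some finite expression $\Psi_{d,\e}\colon\RR^d\to\RR$ over $\calD_0$ satisfies $\norm{u_d(0,\cdot)-\Psi_{d,\e}}_{L^p([0,1]^d)}\leq\e$ and $\Cost(\Psi_{d,\e})\leq Cd\log(2d/\e)$.
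\end{theorem}

\begin{proof}
Put $R\coloneqq1+\sum_iZ_i$ and $a\coloneqq\kappa+\rho$. Since $\EE Z_i^a\leq\exp(aLT+a^2L^2T/2)$, Minkowski's inequality gives $\EE R^a\leq Cd^a$. For $x,y\in[0,1]^d$, the points $(x_iZ_i)_i$ and $(y_iZ_i)_i$ lie in $[0,R]^d$ at distance at most $R|x-y|$. Hence
\[
|u_d(0,x)-u_d(0,y)|\leq C_0d^\kappa\,\EE[R^a]\,|x-y|^\rho\leq Cd^{2\kappa+\rho}|x-y|^\rho.
\]
Apply Lemma~\ref{lem:holder}.
\end{proof}

\section{Elliptic Dirichlet problems on the half-space}\label{sec:elliptic}

Let $\kappa\in(0,1)$, $C_g\geq1$, and $\beta\geq0$. For $d\geq2$, let $g_d\colon\RR^{d-1}\to\RR$ be continuous with $|g_d|\leq C_gd^\beta$. Its Poisson extension $u_d$ to $\RR^{d-1}\times(0,\infty)$ is harmonic \cite[Section~2.2, Theorem~14]{Evans}, and it obeys the same bound because the Poisson kernel is a probability density. Put $D_{d,\kappa}\coloneqq[-1/2,1/2]^{d-1}\times[\kappa,1]$. The H\"older condition on $g_d$ assumed in \cite{LY} is not needed.

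\begin{theorem}\label{thm:elliptic}
In this setting there is $C$, depending only on $\kappa,C_g,\beta$, such that for all $d\geq2$ and $\e\in(0,1]$ some finite expression $\Psi_{d,\e}\colon\RR^d\to\RR$ over $\calD_0$ satisfies $\norm{u_d-\Psi_{d,\e}}_{L^p(D_{d,\kappa})}\leq\e$ and $\Cost(\Psi_{d,\e})\leq Cd\log(2d/\e)$.
\end{theorem}

\begin{proof}
For $x\in D_{d,\kappa}$ and $r<\kappa$, the gradient $\nabla u_d(x)$ equals its average over the ball of radius $r$ about $x$. The divergence theorem bounds the norm of this average by $(d/r)\sup|u_d|$. So $u_d$ is $C_gd^{\beta+1}/\kappa$-Lipschitz on the convex set $D_{d,\kappa}$. The coordinatewise increasing affine bijection $S\colon[0,1]^d\to D_{d,\kappa}$ is $1$-Lipschitz and has Jacobian $1-\kappa<1$. Apply Lemma~\ref{lem:holder} to $u_d\circ S$ with $\rho=1$, and compose the result with $S^{-1}$, which costs $O(d)$.
\end{proof}

\section{Conclusion}

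With exact real arithmetic over $\calD_\sigma$, a continuous nonlinearity that is Lipschitz in the solution can be approximated almost everywhere at cost $O(d)$, with no loss in the Lipschitz constant. The semilinear heat theorem of Liu and Yang then follows from Gr\"onwall's inequality, dominated convergence, and the known MLP estimates. Their three spatial theorems need only a modulus of continuity for the solution. The proofs also show that the information about the problem is carried by the digits of a few constants. Polynomial bounds that charge for those digits would need a different argument.

\end{document}
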